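# Langevin Multiplicative Weights Update with Polynomial Dependence on the Number of Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study global minimization of a smooth nonconvex function over a product of $N$ simplices with $n$ actions each. Feng, Wang and Xie introduced Langevin Multiplicative Weights Update (LMWU) and bounded its error for interior minima under a log-Sobolev inequality. We show that their diffusion needs time $e^{\Omega(n)}$ on a cubic objective. We then keep the multiplicative step and replace the Gaussian noise by multinomial and Dirichlet resampling. For every objective with Lipschitz and smoothness constant $L$ and oscillation $D$, the last iterate is $\delta$-optimal in expectation after $n^{O(NLD/\delta^2)}$ gradient steps. Minimizers may lie on the boundary, and no functional inequality is assumed. The temperature bias is $O(\sqrt{LN\log n/\beta})$, which is optimal among Gibbs measures, and the discretization constants do not depend on $n$ or $N$. With a state-dependent step size the method needs $n^{O(NL/\delta)}$ queries, and this exponent is optimal up to a constant for large $n$.

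## 1 Introduction

The subject of this paper is the problem
$$
f^*=\min_{x\in\mathcal X}f(x),\qquad \mathcal X=\Delta^N,\qquad \Delta=\Big\{u\in\mathbb R^n_{\ge0}:\sum_j u_j=1\Big\},\tag{1}
$$
where $n\ge2$ and $f$ is smooth but not convex. It covers potential games with $N$ agents and long-only portfolio selection with $n$ assets. Multiplicative Weights Update (MWU) suits this constraint because its guarantees for convex losses depend only logarithmically on $n$. For nonconvex losses it can stop at a poor local minimum.

Feng, Wang and Xie (2025) added Gaussian noise adapted to the Shahshahani metric. They assume an interior global minimum, geodesic smoothness, dissipativity, an entropy bound $K$, and a log-Sobolev inequality with constant $\alpha$. In their notation, their main theorem states that at step size $\epsilon$ and inverse temperature $\beta$,
$$
\mathbb Ef(x_k)-f^*\le\Big(\frac M2\sigma+B\Big)\sqrt{\frac2\alpha}\Big(e^{-\frac3{16}\alpha\epsilon k}+\frac{C\epsilon}\alpha\Big)^{1/2}+\frac K\beta+\frac1\beta\log\frac1{\mathrm{poly}(\beta^{-1})}.\tag{2}
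$$
The constant $C$ is unspecified. The last term is of order $n\log\beta/\beta$, so $\beta$ must grow linearly in $n$. The first term then calls for about $\alpha^{-3}$ iterations, and $\alpha$ may be exponentially small in $\beta$. Thus the mild dependence of MWU on $n$ is lost.

We show that a different noise removes the exponential dependence on $n$.

**Theorem 1 (Informal).** *Fix the accuracy, the smoothness constant and the number of agents. For every smooth objective, LMWU with resampling noise approximates the global minimum of (1) in a number of iterations polynomial in $n$.*

| | Boundary minima | Growth of $\beta$ with $n$ | Isoperimetric factor | Polynomial in $n$ for all smooth $f$ |
|---|---|---|---|---|
| LMWU (Feng, Wang and Xie 2025) | ✗ | $\tilde O(n)$ | $\alpha^{-3}$ | ✗ |
| Projected Langevin (Lamperski 2021) | ✓ | $\tilde O(n)$ | – | ✗ |
| Langevin on spheres (Li and Erdogdu 2020) | ✓, via $x_j=u_j^2$ | $\tilde O(n)$ | $\alpha^{-2}$ | ✗ |
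| Euclidean Langevin (Naldi et al. 2026) | unconstrained | $\tilde O(n)$ | $\alpha^{-2}$ | ✗ |
| This work, gradients only | ✓ | $O(\log n)$ | $\lambda^{-2}$ | ✓ |
| This work, with a rejection test | ✓ | $O(\log n)$ | $\lambda^{-1}$ | ✓ |

*Table 1: Guarantees at fixed accuracy for $N=1$. Here $\alpha$ and $\lambda$ are the log-Sobolev and Poincaré constants of each method's Gibbs measure. For a given measure, $\lambda\ge\alpha$.*

**Other related works.** The bounds in the table descend from Raginsky, Rakhlin and Telgarsky (2017). In Euclidean space, exponential dependence on the dimension is unavoidable for optimization, even when sampling at a fixed temperature is polynomial (Ma et al. 2019). Muzellec et al. (2022) obtain dimension-free rates by adding a kernel regularizer. High-accuracy mirror Langevin samplers are known under relative convexity (Srinivasan, Wibisono and Wilson 2024; Chen et al. 2026). Polynomial approximation schemes on the simplex are known through grid enumeration (Bomze and de Klerk 2002; de Klerk, Laurent and Sun 2015). Our contribution is to obtain polynomial time for a Langevin method, whose cost also falls when the landscape is favorable.

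Several ingredients come from earlier work. The Dirichlet–multinomial Gibbs chain is classical (Khare and Zhou 2009), and Lember and Watkins (2019) weight its stationary law by a fitness. Small Dirichlet parameters were used for statistical aggregation by Yang and Dunson (2014). Our bias bound follows that idea, together with Maurey's sampling argument (Pisier 1981). The two-step variance argument is modeled on proximal samplers (Lee, Shen and Tian 2021; Chen et al. 2022; Gopi et al. 2023), which already have linear dependence on $\lambda^{-1}$ in Euclidean space. The optional test is a form of approximate rejection sampling (Fan, Yuan and Chen 2023).

## 2 Preliminaries

### 2.1 Geometry of the Simplex

**Norms.** A tangent vector $u$ satisfies $\sum_ju_{ij}=0$ for each agent $i$. Put
$$
\|u\|=\tfrac12\max_i\|u_i\|_1,\qquad \|g\|_*=\sup_{\|u\|\le1}\langle g,u\rangle=\sum_i\big(\max_jg_{ij}-\min_jg_{ij}\big).
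$$
In this norm $\mathcal X$ has diameter one. A $C^1$ function $h$ on $\mathcal X$ is *$\kappa$-smooth* if $\|\nabla h(x)-\nabla h(y)\|_*\le\kappa\|x-y\|$. Its Taylor remainder then satisfies
$$
B_h(y,x):=h(y)-h(x)-\langle\nabla h(x),y-x\rangle,\qquad |B_h(y,x)|\le\tfrac\kappa2\|y-x\|^2.\tag{3}
$$

**Shahshahani metric.** At an interior point, $|v|_x^2=\sum_{ij}v_{ij}^2/x_{ij}$. The Riemannian gradient has length $|\operatorname{grad}\phi(x)|=\sup\{\langle\nabla\phi(x),v\rangle: v\text{ tangent},\ |v|_x\le1\}$.

### 2.2 Distributions on the Simplex

**Martingales.** Let $X_t$ be an $\mathcal X$-valued martingale with deterministic $X_0$ and $\|X_t-X_{t-1}\|\le c_t$. Summing (3) gives, for $\kappa$-smooth $h$,
$$
|\mathbb Eh(X_t)-h(X_0)|\le\tfrac\kappa2\textstyle\sum_{l\le t}c_l^2.\tag{4}
$$
Real martingale differences $d_t$ satisfy (Rio 2009)
$$
\Big\|\sum_td_t\Big\|_{L^r}^2\le(r-1)\sum_t\|d_t\|_{L^r}^2\qquad(r\ge2).\tag{5}
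$$
We also use the bounded differences inequality (McDiarmid 1989). If $Y$ is a function of $m$ independent variables, and changing any one of them changes $Y$ by at most $c$, then $\mathbb Ee^{Y-\mathbb EY}\le e^{mc^2/8}$.

**Multinomial laws.** For $p\in\mathcal X$, let $\xi$ be the random vertex of $\mathcal X$ at which each agent $i$ independently plays $j$ with probability $p_{ij}$. Let $P^m_p$ be the law of the average of $m$ independent copies $\xi_1,\dots,\xi_m$. It is supported on the finite grid $\mathcal G_m=\{z\in\mathcal X:mz\text{ is integral}\}$. The process
$$
Z_t=p+\frac1m\sum_{l\le t}(\xi_l-p),\qquad0\le t\le m,\tag{6}
$$
is an $\mathcal X$-valued martingale with increments of norm at most $1/m$, and $Z_m\sim P_p^m$.

**Dirichlet laws.** Fix $a\in[1/n,1]$. Let $\mu$ be the product of $N$ copies of $\mathrm{Dirichlet}(a,\dots,a)$. The normalized Shahshahani volume is the case $a=1/2$. For $z\in\mathcal G_m$, let $\mu_z^m$ be the product of the laws $\mathrm{Dirichlet}((a+mz_{ij})_j)$. With $(a)_y$ denoting the rising factorial, conjugacy reads
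$$
\mu(dx)P^m_x(z)=\bar\mu_m(z)\,\mu_z^m(dx),\qquad \bar\mu_m(z)=\prod_i\frac{m!}{(na)_m}\prod_j\frac{(a)_{mz_{ij}}}{(mz_{ij})!}.\tag{7}
$$

**Poincaré inequality.** Let $\pi\propto e^{-\beta f}\mu$. Let $\lambda$ be the largest constant such that $\lambda\operatorname{Var}_\pi\phi\le\mathbb E_\pi|\operatorname{grad}\phi|^2$ for all smooth $\phi$ on $\mathcal X$. For $\mu$ this constant is $na$ (Stannat 2000, and tensorization). Reweighting a measure by $e^{-U}$ reduces its constant by a factor of at most $e^{\sup U-\inf U}$ (Holley and Stroock 1987). Hence
$$
\lambda\ge e^{-\beta(\max f-f^*)}.\tag{8}
$$

## 3 Main Results

### 3.1 From Gaussian Noise to Resampling Noise

Some change to the original update is needed. It divides $n$ independent nondegenerate Gaussian variables by their sum. With positive probability two of them have opposite signs. A coordinate is then negative, and the next step requires its square root.

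We use a noise that preserves the simplex.

> **Algorithm 1: Resampled LMWU**
>
> **Input:** $\beta>0$, $a\in[1/n,1]$ and an integer $m\ge1$. The step size is $\epsilon=\beta/m$.
>
> Draw $x\sim\mu$ and then $z_0\sim P_x^m$. For $k=0,1,\dots$:
>
> 1. Draw $x_k\sim\mu^m_{z_k}$.
> 2. Take the MWU step $p_{ij}\propto(x_k)_{ij}\exp(-\epsilon\,\partial f(x_k)/\partial x_{ij})$, normalized for each $i$.
> 3. Draw $z_{k+1}\sim P_p^m$.
>
> **Optional test:** repeat step 3 until a draw $z$ is accepted, accepting each with probability $\min\{1,e^{-1-\beta B_f(z,x_k)}\}$.

Without the test, an iteration uses one gradient and $O(Nn)$ gamma and binomial variates, whatever the value of $m$. Each agent needs only its own block of the gradient.

For $a=1/2$ the algorithm discretizes the Shahshahani Langevin diffusion of Feng, Wang and Xie (Appendix A). The polynomial bounds use $a=1/n$.

### 3.2 Main Theorem

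**Assumption 1.** *The function $f$ is $L$-smooth, and $\|\nabla f\|_*\le L$ on $\mathcal X$.*

Every $C^2$ function on $\mathcal X$ satisfies this for some $L$. If all first and second partial derivatives are bounded by one, then $L=4N^2$ works for every $n$. Fix $D$ with $\max f-f^*\le D\le L$, and write
$$
b=\beta L,\qquad\gamma=\frac\lambda{\lambda+4m},\qquad\Phi=-\log\int e^{-\beta(f-f^*)}d\mu,\qquad C_0=2\cdot10^5.
$$

**Theorem 2.** *Let Assumption 1 hold and let $b\ge1$. Run Algorithm 1 either*

- *(i) without the test, with $m\ge C_0b^2(1+1/\lambda)$; or*
- *(ii) with the test, with $m\ge C_0b^2$.*

*Then for every $k\ge0$,*
$$
\mathbb Ef(z_k)-f^*\le\frac2\beta\log\mathbb Ee^{\beta(f(z_k)-f^*)/2}\le\frac{\Phi+2}\beta+\Big(D-\frac{\gamma k}{4\beta}\Big)_+.\tag{9}
$$
*If some global minimizer has $q$ nonzero coordinates, then*
$$
\Phi\le(q+Nna)\log(6nb).\tag{10}
$$
*If $a=1/n$, then regardless of the minimizers,*
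$$
\Phi\le4\sqrt{bN\log n}.\tag{11}
$$
*In case (ii), each iteration makes at most four draws in step 3 in expectation.*

The last term of (9) vanishes once $k\ge4\beta D/\gamma$. With the smallest admissible $m$, this takes $O(b^3(1+1/\lambda)^2)$ iterations in case (i) and $O(b^3(1+1/\lambda))$ in case (ii). The implied constants are absolute. From then on, Markov's inequality gives
$$
\mathbb P\big(f(z_k)-f^*\ge(\Phi+2+2t)/\beta\big)\le e^{-t}\qquad(t\ge0).\tag{12}
$$
By (8), the parameters can be chosen without knowing $\lambda$.

**Corollary 3.** *Let Assumption 1 hold and let $0<\delta\le D$. Take $a=1/n$, $\beta=64LN\log n/\delta^2$ and $m=\lceil2C_0b^2e^{\beta D}\rceil$, and omit the test. Then $\mathbb Ef(z_k)-f^*\le\delta$ for all $k\ge k_0$, where*
$$
k_0=O\big(b^3\,n^{128NLD/\delta^2}\big)=n^{O(NLD/\delta^2)}.
$$

*Proof.* Inequality (8) gives condition (i) and $4\beta D/\gamma=O(b^3e^{2\beta D})$. Inequality (11) gives $\Phi/\beta\le\delta/2$. Also $2/\beta\le\delta/2$. ∎

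Applying the algorithm to an increasing transform of $f$ makes the step size depend on the current value of $f$. Flattening barriers in this spirit is a known device in annealing (Fang, Qian and Gong 1997). Here it improves the exponent.

**Corollary 4.** *Let Assumption 1 hold and let $0<\delta\le L$. The best final iterate of $O(L/\delta)$ runs of Algorithm 1, applied to explicit transforms of $f$, has expected error at most $\delta$. The runs use $n^{O(NL/\delta)}$ value and gradient queries in total.*

Geodesic smoothness allows Euclidean derivatives to blow up at the boundary. The next corollary covers that case, and so applies under the hypotheses of (2). Assumption 2 of Feng, Wang and Xie supplies $M$ and $G$, since the Shahshahani diameter is finite.

**Corollary 5.** *In place of Assumption 1, let $f$ be geodesically $M$-smooth in the interior of $\mathcal X$, with $|\operatorname{grad}f|\le G$. Let $a=1/2$ and $\beta\ge1$, and suppose $\pi$ satisfies a log-Sobolev or Poincaré inequality with constant $\alpha\le1$. Put $A=nN\beta(1+M+G)$. Run on a slightly shrunken copy of $\mathcal X$, Algorithm 1 reaches expected error $O(Nn\log A/\beta)$ in $A^{O(1)}\alpha^{-2}$ iterations without the test, and in $A^{O(1)}\alpha^{-1}$ iterations with it.*

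The following lower bounds show that (11) and the exponent in Corollary 4 are sharp up to constants. They also show that the original diffusion is exponentially slow even when simulated exactly.

**Proposition 6.**

*(a) Let $1\le b/(N\log n)\le n/256$. For every probability measure $\mu'$ on $\mathcal X$, some $f$ satisfying Assumption 1 has $\mathbb E_{\pi'}f-f^*\ge\frac1{256}\sqrt{LN\log n/\beta}$, where $\pi'\propto e^{-\beta f}\mu'$.*

*(b) Let $256\le L/\delta\le32\sqrt n$. A randomized algorithm with expected error at most $\delta$ on every $f$ satisfying Assumption 1 needs at least $\frac14n^{NL/(2048\delta)}$ value and gradient queries in the worst case.*

*(c) Let $N=1$ and $n>8$. There is a cubic $f$, with $L=1$ and an interior global minimizer, such that the Shahshahani Langevin diffusion started at the barycenter satisfies, for all $\beta,T>0$,*
$$
\mathbb Ef(X_T)-f^*\ge\frac1{16}\Big(1-\Big(2+\frac{nT}{8\beta}\Big)e^{-n/32}\Big).
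$$

### 3.3 Outline of Proof

We state five lemmas and deduce Theorem 2. They are proved in Appendix B. Lemmas 8–11 assume the hypotheses of the theorem.

The first lemma is the reason the constants are dimension-free.

**Lemma 7.** *If $f$ is $L$-smooth, $p\in\mathcal X$ and $z\sim P_p^m$, then $\|B_f(z,p)\|_{L^r}\le4rL/m$ for all $r\ge2$.*

A direct use of (3) cannot give this, because $\|z-p\|$ may be close to one when $n\gg m$. Related remainder bounds, such as those of Koltchinskii and Zhilova (2018), involve the expected norm of the noise.

We compare the algorithm with an exact Gibbs sampler. Put $F=\beta(f-f^*)$, $\Lambda(x)=\mathbb E_{P_x^m}e^{-F}$ and $\bar\Lambda=\int\Lambda\,d\mu$. Consider the joint law
$$
\mu(dx)\,P^m_x(z)\,e^{-F(z)}/\bar\Lambda .
$$
Its marginals are $\tilde\pi=\Lambda\mu/\bar\Lambda$ and $\nu=e^{-F}\bar\mu_m/\bar\Lambda$. By (7), the law of $x$ given $z$ is $\mu_z^m$, which is exactly step 1. The law of $z$ given $x$ is $Q_x=e^{-F}P_x^m/\Lambda(x)$. For $\psi:\mathcal G_m\to\mathbb R$, set
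$$
\mathcal E(\psi)=\int\operatorname{Var}_{Q_x}(\psi)\,\tilde\pi(dx).
$$

**Lemma 8.** *We have $\bar\Lambda\ge e^{-\Phi-b/(2m)}$, and $\mathcal E(\psi)\ge\gamma\operatorname{Var}_\nu\psi$ for every $\psi$.*

Let $K_x$ be the law of $z_{k+1}$ given $x_k=x$. The MWU step samples $Q_x$ with $f$ replaced by its linearization, so Lemma 7 controls the error.

**Lemma 9.** *For every interior $x$, $\chi^2(K_x\|Q_x)\le\gamma/8$. In case (ii), each draw is accepted with probability at least $1/4$.*

These errors do not accumulate.

**Lemma 10.** *Let $\chi_k^2=\chi^2(\mathrm{law}(z_k)\|\nu)$. Then $\chi_k^2\le1+e^{\beta D-\gamma k/4}$.*

**Lemma 11.** *Inequalities (10) and (11) hold.*

*Proof of Theorem 2.* The first inequality in (9) is Jensen's. Since $\mathbb E_\nu e^F=1/\bar\Lambda$, Cauchy–Schwarz and Lemmas 8 and 10 give
$$
\big(\mathbb Ee^{F(z_k)/2}\big)^2\le\frac{1+\chi_k^2}{\bar\Lambda}\le3\exp\Big(\Phi+\frac b{2m}+\Big(\beta D-\frac{\gamma k}4\Big)_+\Big).
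$$
Take logarithms and use $\log3+b/(2m)\le2$. The remaining claims are Lemmas 9 and 11. ∎

## 4 Application in Portfolio Management

For a random return vector $r$ and long-only weights $w\in\Delta$, the polynomial portfolio loss of Feng, Wang and Xie is
$$
f(w)=-c_1\langle w,\mathbb Er\rangle+\sum_{l=2}^d(-1)^lc_l\,\mathbb E\langle w,\bar r\rangle^l,\qquad\bar r=r-\mathbb Er,
$$
where $c_l\ge0$ and $\sum_lc_l=1$.

Suppose $|r_j|\le1/4$ for all $j$. Then $|\langle w,\bar r\rangle|\le1/2$ and $\|\bar r\|_*\le1$. The $l$-th moment has gradient norm at most $l2^{1-l}\le1$ and smoothness constant at most $l(l-1)2^{2-l}\le3$. So Assumption 1 holds with $L=3$ for every degree and every number of assets. Corollary 3 gives a $\delta$-optimal portfolio in $n^{O(1/\delta^2)}$ steps. The optimal portfolio may omit assets, which (2) does not allow. If it holds only $q$ assets, (10) with $a=1/n$ lowers the bias to $O(q\log(n\beta)/\beta)$ for $\beta\ge1$.

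Boundary minima also matter in potential games. The mixed extension of a potential is an average of its values at the vertices, so it has an interior global minimizer only when it is constant. It always has a vertex minimizer, so Theorem 2 applies with $q=N$.

## 5 Conclusion

With resampling noise, LMWU approximates the global minimum of every smooth objective on a product of simplices, in time polynomial in the number of actions. The exponential dependence on $N$ and $1/\delta$ is necessary by Proposition 6(b). Grid enumeration also attains the exponent of Corollary 4, but it does not benefit from a large $\lambda$. We have not optimized the constants. We leave open whether the exponent $NLD/\delta^2$ is sharp for the fixed-step algorithm when $D\gg\delta$.

## Appendix A: Derivation of Algorithm

This appendix identifies the diffusion behind Algorithm 1. The upper bounds do not rely on it.

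Let $\Sigma(x)$ be block diagonal with blocks $\operatorname{diag}(x_i)-x_ix_i^\top$. Let $m\to\infty$ with the other parameters fixed. To first order, the MWU step moves $x$ by $-\epsilon\Sigma\nabla f$. Each of the two random draws adds covariance $\Sigma/m$. The Dirichlet draw also shifts the mean by $a(\mathbf 1-nx)/m$, where $\mathbf 1$ is the all-ones vector. One iteration therefore corresponds to time $\epsilon$ of the Wright–Fisher diffusion with generator
$$
\mathcal L\phi=\beta^{-1}\Big(\operatorname{tr}(\Sigma\nabla^2\phi)+a\langle\mathbf 1-nx,\nabla\phi\rangle\Big)-\langle\Sigma\nabla f,\nabla\phi\rangle.\tag{13}
$$
Its reversible measure is $\pi$. For $a=1/2$, the operator in parentheses is the Laplace–Beltrami operator of the Shahshahani metric. This is the diffusion meant in Proposition 6(c).

## Appendix B: Missing Proofs

### Proof of Lemma 7

Rescale so that $L=1$. Let $g=B_f(\cdot,p)$, which is 1-smooth with $g(p)=0$ and $\nabla g(p)=0$. We use the martingale (6).

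Fix $u\in\mathcal X$ and let $\ell(x)=\langle\nabla g(x),u-p\rangle$. This function is 1-Lipschitz and vanishes at $p$. With $\tau=m^{-1/2}$, define
$$
h(x)=\frac{g((1-\tau)x+\tau u)-g((1-\tau)x+\tau p)}\tau=\int_0^1\ell\big((1-\tau)x+\tau(su+(1-s)p)\big)\,ds.
$$
The first expression shows that $h$ is $(2/\tau)$-smooth. The second shows that $|h-\ell|\le\tau$. By (4),
$$
|\mathbb E\ell(Z_t)|\le2\tau+\frac1{\tau m}=\frac3{\sqrt m}.
$$
Changing one $\xi_l$ changes $\ell(Z_t)$ by at most $1/m$. Applying (5) to the Doob martingale of $\ell(Z_t)$ gives
$$
\|\ell(Z_t)\|_{L^r}\le\frac{3+\sqrt{r-1}}{\sqrt m}\le4\sqrt{\frac{r-1}m}.\tag{14}
$$

Now let $d_t=m^{-1}\langle\nabla g(Z_{t-1}),\xi_t-p\rangle$. These are martingale differences. Since $\xi_t$ is independent of $Z_{t-1}$, we may condition on $\xi_t=u$ and apply (14). This gives $\|d_t\|_{L^r}\le4\sqrt{r-1}\,m^{-3/2}$. By (5), $\|\sum_td_t\|_{L^r}\le4(r-1)/m$. Finally, (3) gives $|g(Z_m)-\sum_td_t|\le1/(2m)$. ∎

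### Proof of Lemma 8

By (4) and (6), $|\mathbb E_{P_x^m}F-F(x)|\le b/(2m)$. Changing one $\xi_t$ changes $F(Z_m)$ by at most $b/m$. Jensen's inequality and the bounded differences inequality give
$$
-\frac b{2m}\le\log\Lambda(x)+F(x)\le\frac b{2m}+\frac{b^2}{8m}.
$$
The lower bound proves the claim about $\bar\Lambda$. The two bounds differ by less than $\log2$, so $\tilde\pi$ has Poincaré constant at least $\lambda/2$.

Let $\phi(x)=\mathbb E_{Q_x}\psi$. This is a ratio of polynomials whose denominator is positive on $\mathcal X$, so it is smooth. Fix an interior $x$ and a tangent $v$ with $|v|_x=1$. Differentiating the multinomial weights gives
$$
\langle\nabla\phi(x),v\rangle=\operatorname{Cov}_{Q_x}(\psi,S),\qquad S(z)=m\sum_{ij}\frac{z_{ij}v_{ij}}{x_{ij}}.
$$
We claim that $\mathbb E_{Q_x}S^2\le2m$.

Under $P_x^m$, write $S=\sum_{t=1}^mu_t$ with $u_t=\sum_{ij}(\xi_t)_{ij}v_{ij}/x_{ij}$. The $u_t$ are independent, with mean zero and variance one. Let $W=e^{-F(Z_m)}/\Lambda(x)$, so that $\mathbb EW=1$. By symmetry,
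$$
\mathbb E_{Q_x}S^2=m\,\mathbb E[u_1^2W]+m(m-1)\,\mathbb E[u_1u_2W].
$$
Changing $\xi_1$ multiplies $W$ by at most $e^{b/m}$. Hence $\mathbb E[W\mid\xi_1]\le e^{b/m}$ and $\mathbb E[u_1^2W]\le e^{b/m}$.

For the cross term, fix a vertex $o$. Obtain $W_1$, $W_2$ and $W_{12}$ from $W$ by replacing $\xi_1$, $\xi_2$, or both, by $o$. Each is independent of $\xi_1$ or of $\xi_2$, so
$$
\mathbb E[u_1u_2W]=\mathbb E[u_1u_2(W-W_1-W_2+W_{12})].
$$
Write $W_1=W_{12}e^{c_1}$, $W_2=W_{12}e^{c_2}$ and $W=W_{12}e^{c_1+c_2+c_3}$. The gradient bound gives $|c_1|,|c_2|\le b/m$, and smoothness gives $|c_3|\le b/m^2$. Since $b\ge1$,
$$
|W-W_1-W_2+W_{12}|=W_{12}\big|(e^{c_1}-1)(e^{c_2}-1)+e^{c_1+c_2}(e^{c_3}-1)\big|\le2e^{3b/m}\frac{b^2}{m^2}W_{12}.
$$
The variable $W_{12}$ is independent of $(\xi_1,\xi_2)$ and has mean at most $e^{2b/m}$. Also $\mathbb E|u_1u_2|\le1$. Therefore
$$
\mathbb E_{Q_x}S^2\le me^{b/m}+2e^{5b/m}b^2\le2m,
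$$
which proves the claim.

Cauchy–Schwarz now gives $|\operatorname{grad}\phi(x)|^2\le2m\operatorname{Var}_{Q_x}\psi$. By the law of total variance and the Poincaré inequality for $\tilde\pi$,
$$
\operatorname{Var}_\nu\psi=\mathcal E(\psi)+\operatorname{Var}_{\tilde\pi}\phi\le(1+4m/\lambda)\,\mathcal E(\psi).\qquad∎
$$

### Proof of Lemma 9

Let $p$ be the MWU step from $x$. Unmarked expectations are over $z\sim P_p^m$. Put $R=\beta B_f(z,x)$. Since $m\epsilon=\beta$, we have $P_p^m(z)\propto P_x^m(z)e^{-\beta\langle\nabla f(x),z\rangle}$. Thus
$$
Q_x\propto e^{-R}P_p^m.
$$

**Moments of $R$.** We have $p_{ij}\ge e^{-\epsilon L}x_{ij}$, so $\|p-x\|\le\epsilon L=b/m\le m^{-1/2}$. Decompose
$$
B_f(z,x)=B_f(z,p)+B_f(p,x)+\langle\nabla f(p)-\nabla f(x),z-p\rangle.
$$
By Lemma 7, (3) and (5) respectively, the three terms have $L^r$ norms at most $4rL/m$, $L/(2m)$ and $\sqrt{r-1}\,L/m$. Hence $\|R\|_{L^r}\le5rb/m$ for $r\ge2$.

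Put $t=m/(30b)$, which exceeds 6. Expanding the exponential, with $r^r/r!\le e^r$ and $\|R\|_{L^1}\le\|R\|_{L^2}$, gives
$$
\mathbb Ee^{t|R|}\le\sum_{r\ge0}(e/6)^r\le2.\tag{15}
$$
By Jensen's inequality, the acceptance probability is at least $e^{-1}\mathbb Ee^{-|R|}\ge e^{-1}2^{-1/6}>1/4$.

**The divergence.** We have $K_x\propto e^{-U}Q_x$, where $U=-R$ in case (i) and $U=(-1-R)_+$ in case (ii). In both cases $|U|\le|R|$. By (15) and Jensen's inequality, $\mathbb Ee^{-R}\le2$ and $\mathbb Ee^{-R-U}\ge1/2$. Therefore
$$
\chi^2(K_x\|Q_x)=\frac{\operatorname{Var}_{Q_x}e^{-U}}{(\mathbb E_{Q_x}e^{-U})^2}\le\frac{\mathbb Ee^{-R}\;\mathbb E[e^{-R}(e^{-U}-1)^2]}{(\mathbb Ee^{-R-U})^2}\le8\,\mathbb E[U^2e^{3|R|}]\le12\|U\|_{L^4}^2.
$$

In case (i), $\|U\|_{L^4}\le20b/m$ and $1/\gamma\le4m(1+1/\lambda)$. So $\chi^2/\gamma\le19200/C_0<1/8$.

In case (ii), $U\le(|R|-1)_+$, so $U^4\le e^{t(|R|-1)}$. By (15), $\chi^2\le17e^{-t/2}$. The condition $m\ge C_0b^2$ gives $t/2\ge7\sqrt m$. By (8), $1/\gamma\le5me^b\le5me^{\sqrt m}$. So $\chi^2/\gamma\le85me^{-6\sqrt m}<1/8$. ∎

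### Proof of Lemma 10

Let $h_k$ be the density of $z_k$ with respect to $\nu$. The law of $x_k$ has density $\bar h(x)=\mathbb E_{Q_x}h_k$ with respect to $\tilde\pi$. By Jensen's inequality, $\operatorname{Var}_{\tilde\pi}\bar h\le\chi_k^2$.

Take $\psi$ with $\mathbb E_\nu\psi=0$ and $\mathbb E_\nu\psi^2=1$. By Lemma 8, $s:=\mathcal E(\psi)$ lies in $[\gamma,1]$. Under $\tilde\pi$, the function $\phi(x)=\mathbb E_{Q_x}\psi$ has mean zero and variance $1-s$. Lemma 9 and Cauchy–Schwarz give
$$
|\mathbb E_{K_x}\psi-\phi(x)|^2\le\tfrac\gamma8\operatorname{Var}_{Q_x}\psi.
$$
Consequently,
$$
\begin{aligned}
\mathbb E\psi(z_{k+1})&=\int(\bar h-1)\phi\,d\tilde\pi+\int\bar h\,(\mathbb E_{K_x}\psi-\phi)\,d\tilde\pi\\
&\le\chi_k\sqrt{1-s}+\sqrt{\tfrac\gamma4(1+\chi_k^2)}\sqrt{s/2}\\
&\le\sqrt{1-s/2}\,\sqrt{\chi_k^2+\tfrac\gamma4(1+\chi_k^2)}.
\end{aligned}
$$
The supremum of the left side over $\psi$ is $\chi_{k+1}$. Using $s\ge\gamma$, we get
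$$
\chi_{k+1}^2\le(1-\gamma/4)\chi_k^2+\gamma/4.
$$
Since $z_0\sim\bar\mu_m$, we have $h_0=\bar\Lambda e^F\le e^{\beta D}$, so $\chi_0^2\le e^{\beta D}$. Iterating proves the lemma. ∎

### Proof of Lemma 11

Let $\theta=na\ge1$, let $x^*$ be a minimizer with $q$ nonzero coordinates, and fix an integer $s\ge1$. By (4) and (6), $\mathbb E_{P_{x^*}^s}f\le f^*+L/(2s)$. So some $w\in\mathcal G_s$ with at most $q$ nonzero coordinates has $f(w)\le f^*+L/(2s)$.

Run an independent Pólya urn for each agent $i$, with initial weights $a+sw_{ij}$. The vector of proportions is a martingale whose limit has law $\mu_w^s$. It starts within distance $\theta/s$ of $w$, and its $t$-th increment has norm at most $1/(s+t)$. Since $\sum_{t\ge1}(s+t)^{-2}\le1/s$, inequality (4) gives
$$
\int f\,d\mu_w^s\le f^*+(1+\theta)L/s.\tag{16}
$$
By (7), $\mu\ge\bar\mu_s(w)\mu_w^s$ as measures. Jensen's inequality then gives
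$$
\Phi\le-\log\bar\mu_s(w)+(1+\theta)b/s.
$$

**Proof of (10).** For $1\le y\le s$ we have $(a)_y/y!\ge a/y\ge1/(ns)$. Also $(\theta)_s/s!\le\prod_{l=1}^s(1+1/l)^\theta=(s+1)^\theta$. Take $s=\lceil b\rceil$, so that $s+1\le ns\le2nb$. Then (7) gives
$$
\Phi\le(q+N\theta)\log(2nb)+1+\theta\le(q+N\theta)\log(6nb).
$$

**Proof of (11).** Now $\theta=1$. Since $(a)_y/y!\ge a^y$, formula (7) gives
$$
\bar\mu_s(w)\ge n^{-sN}.\tag{17}
$$
Hence $\Phi\le sN\log n+2b/s$. If $b\ge N\log n$, take $s=\lceil\sqrt{b/(N\log n)}\rceil$. Otherwise use $\Phi\le b\le\sqrt{bN\log n}$. ∎

### Proof of Corollary 4

Let $H(t)=3t^2-2t^3$ on $[0,1]$, extended by 0 to the left and by 1 to the right. For a level $\tau$, let $g=H((f-\tau)/\delta)$. We have $|H'|\le3/2$, and $H'$ is 6-Lipschitz. So $g$ satisfies Assumption 1 with constant $8(L/\delta)^2$ and has oscillation at most one.

Suppose $f^*+\delta\le\tau\le f^*+2\delta$. Take $a=1/n$ and $s=\lceil4L/\delta\rceil$. By (16), (17) and Markov's inequality, $\mu(f\le f^*+\delta)\ge\frac12n^{-sN}$. Since $g$ vanishes on this set, its quantity $\Phi$ is at most $sN\log n+1$ at every temperature.

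Apply Theorem 2(i) to $g$ with $\beta=sN\log n+3+2\log(L/\delta)$, choosing $m$ by means of (8). The number of iterations is
$$
O\big(\beta^3(L/\delta)^6e^{2\beta}\big)=n^{O(NL/\delta)}.
$$
By (12), $\mathbb P(g(z_k)=1)\le\delta/L$. If $g(z_k)<1$, then $f(z_k)<f^*+3\delta$. So $\mathbb Ef(z_k)-f^*\le4\delta$.

Finally, fix any $x\in\mathcal X$. One of the levels $\tau=f(x)+(2-j)\delta$, with $0\le j\le\lceil L/\delta\rceil$, lies in the required interval. Run all of them, keep the best output, and replace $\delta$ by $\delta/4$. ∎

### Proof of Corollary 5

Put $S_t(x)=(1-t)x+t\mathbf 1/n$, $\rho=(1+4\beta G\sqrt N)^{-2}$ and $f_\rho=f\circ S_\rho$. The curve $t\mapsto S_t(x)$ has squared Shahshahani speed at most $N/t+N/(1-t)$. Its length on $[0,\rho]$ is therefore at most $2\sqrt N\arcsin\sqrt\rho\le4\sqrt{N\rho}$. Hence $|f_\rho-f|\le1/\beta$, and the Gibbs measure of $f_\rho$ has Poincaré constant at least $e^{-2}\alpha$.

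Let $y\in S_\rho(\mathcal X)$, and let $u,v$ be constant tangent fields with $\|u\|,\|v\|\le1$. Since $y_{ij}\ge\rho/n$, we have $|u|_y^2,|v|_y^2\le2Nn/\rho$. The covariant derivative $\nabla_vu$ is the tangential projection of $(-u_{ij}v_{ij}/(2y_{ij}))_{ij}$, so
$$
|\nabla_vu|_y\le\tfrac12\sqrt{n/\rho}\,|u|_y|v|_y.
$$
Thus $|\partial_uf|\le G|u|_y$. Almost everywhere along a segment in direction $v$, we also have $|\partial_v\partial_uf|\le M|u|_y|v|_y+G|\nabla_vu|_y$. It follows that $f_\rho$ satisfies Assumption 1 with
$$
L=2(1+M+G)N(n/\rho)^{3/2}=A^{O(1)}.
$$
Apply Theorem 2 to $f_\rho$, using (10) with $q\le Nn$, and return $S_\rho(z_k)$. Its value is $f_\rho(z_k)$, and $\min f_\rho\le f^*+1/\beta$. ∎

### Proof of Proposition 6

Parts (a) and (b) use the classical method of hiding a well (Nemirovski and Yudin 1983).

**A family of wells.** Let $1\le s\le\sqrt n/8$ be an integer, and let $r=\lfloor n/s\rfloor\ge4\sqrt n$. For each agent, select $s$ disjoint groups of $r$ actions. A word $\omega\in[r]^{sN}$ picks one action in each group. Let $z_\omega\in\mathcal X$ give weight $1/s$ to each picked action.

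A Hamming ball of radius $sN/2$ contains at most $2^{sN}r^{sN/2}$ words. Greedy selection therefore gives $J\ge(r/4)^{sN/2}\ge n^{sN/4}$ words at pairwise distance at least $sN/2$. The open Euclidean balls of radius $\varrho=\sqrt{N/(4s)}$ around the corresponding points are disjoint. Define
$$
f_\omega(x)=-h\big(1-\|x-z_\omega\|_2^2/\varrho^2\big)_+^2,\qquad h=\frac L{64s}.
$$
Its gradient is $(8h/\varrho^2)$-Lipschitz in the Euclidean norm. Tangent vectors satisfy $\|u\|_2^2\le2N\|u\|^2$, so $f_\omega$ is $L$-smooth. Its gradient vanishes at $z_\omega$, so Assumption 1 holds.

**(a)** Take $s=\lceil\sqrt{b/(N\log n)}\rceil$, so that $\beta h\le sN\log n/64$. One of the balls has $\mu'$-measure at most $1/J$. For the corresponding $f_\omega$, the normalizing constant is at least one, so this ball has Gibbs measure at most $e^{\beta h}/J\le n^{-15sN/64}\le1/2$. The error equals $h$ outside the ball. The bias is therefore at least $h/2\ge\frac1{256}\sqrt{LN\log n/\beta}$.

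**(b)** Take $s=\lfloor L/(256\delta)\rfloor$, so that $h\ge4\delta$ and $s\ge L/(512\delta)$. Fix the random seed of a $k$-query algorithm and run it on the zero function. Its queries and output meet at most $k+1$ balls. For every other $\omega$, the run on $f_\omega$ is identical and has error $h$. Averaging over $\omega$ and the seed gives $\delta\ge h(1-(k+1)/J)$. Hence $k\ge3J/4-1\ge J/4$.

**(c)** Let $f(x)=\varphi(x_1)$, where $\varphi(t)=t^3/3-t^2/2+7t/64$. Then $\varphi'(t)=(t-\frac18)(t-\frac78)$, and Assumption 1 holds with $L=1$. On $[0,\frac18]$ both $\varphi$ and $\varphi'$ are nonnegative, while $f^*=\varphi(\frac78)<-\frac1{16}$.

Let $V(x)=e^{nx_1/4}$. For $x_1\le1/8$, the last term of (13) is nonpositive. With $a=1/2$, this gives
$$
\mathcal LV\le\frac n{8\beta}\,e^{nx_1/4}\Big(1-\frac{nx_1}2\Big)\le\frac n{8\beta}.
$$
Let $\tau$ be the first time at which $x_1=1/8$. At the barycenter $V=e^{1/4}<2$, so optional stopping gives
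$$
e^{n/32}\,\mathbb P(\tau\le T)\le2+\frac{nT}{8\beta}.
$$
On the event $\{\tau>T\}$, the error at time $T$ exceeds $1/16$. ∎
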